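# Five Moments or All of Them: Completing the Hierarchy of Causal Mixture Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population made of latent classes responds to a treatment with a mixture of effects. Some independence assumptions on proxies of the class identify the mean of this mixture, and stronger ones identify all of it. This paper determines what lies in between. We consider any number of full-rank proxies and any list of independence statements that hold within classes, in one or both treatment arms. Every such list identifies exactly the first $L$ moments of the mixture, and no continuous functional that these moments leave undetermined. The possible values are $L=0,1,2,3,4,5,\infty$. When both arms carry the same assumptions, only $0,1,2,\infty$ occur. We compute $L$ from a graph on the proxies and give formulas for the identified moments. In particular, we obtain a necessary and sufficient condition for identifying the mixture.

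## 1 INTRODUCTION

### 1.1 Latent Heterogeneity

An unobserved class can influence both who is treated and how they respond. Proxies of the class can separate these influences if their errors are suitably independent. The analyst must defend each independence from subject knowledge, so it matters what a given collection of them can deliver.

**Formal Setting.** A *model* consists of:

- a class $U\in[k]$ and a treatment $T\in\{0,1\}$, with $\Pr(u,t)>0$ for all $u,t$;
- an integrable outcome $Y=Y^{(T)}$, with $Y^{(t)}\perp T\mid U$;
- proxies $V_1,\dots,V_d$, discrete or continuous.

Proxies have *full rank*: for each $i$ and $t$, the $k$ laws of $V_i$ given $(u,t)$ are linearly independent. The number $k$ is finite and unknown. Two models are *equivalent* if they give the same law to $(T,Y,V_1,\dots,V_d)$.

### 1.2 Mixtures of Treatment Effects

The response of class $u$ is $r(u)=\mathbb E(Y^{(1)}-Y^{(0)}\mid u)$. The *mixture of treatment effects* (MTE) and its moments are
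$$\nu=\sum_u\Pr(u)\,\delta_{r(u)},\qquad m_\ell=\sum_u\Pr(u)\,r(u)^\ell .$$
The average treatment effect (ATE) is $m_1$. For a drug with $m_1=0$, the second moment tells us whether any class responds. The third helps distinguish a drug that greatly helps a few from one that greatly harms a few.

### 1.3 Identifiability Hierarchy

Mazaheri, Squires and Uhler (2025) introduced synthetic potential outcomes (SPOs) and placed them in a hierarchy. At their level 4, SPOs recover $m_1$. At their level 3, one more independence lets a recursion recover every $m_\ell$. We ask whether identification can stop partway. Can assumptions identify exactly two moments, or exactly ten?

**Assumption Lists.** An *assumption list* $\Sigma$ is any set of statements of the following kinds:

- **(I)** $\mathbf A\perp \mathbf B\mid U,T=t$, for disjoint $\mathbf A,\mathbf B\subseteq\{Y,V_1,\dots,V_d\}$;
- **(II)** $\mathbf A\perp T\mid U$, for a set $\mathbf A$ of proxies;
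- **(III)** $T\perp U$, as in a randomized trial.

Levels 2, 3 and 4 of the hierarchy are such lists. A list is *symmetric* if each statement of kind (I) is made for both arms. Asymmetric lists arise when, for example, a proxy affects only the treated outcome.

We say that $\Sigma$ *identifies* a functional $\Phi(\nu)$ if any two equivalent models satisfying $\Sigma$ give it the same value.

### 1.4 Contributions

We show that every list has an *order* $L$, and that the first $L$ moments determine every continuous functional it identifies.

| Order | What is identified | Occurs for symmetric lists |
|---|---|---|
| $0$ | no moment | yes |
| $1$ | the ATE | yes |
| $2$ | the ATE and the variance of the response | yes |
| $3,4,5$ | that many moments | no |
| $\infty$ | the MTE | yes |

No other order exists, so assumptions that identify six moments identify the whole mixture. Section 3 extends SPOs to walks on a graph of proxies, and Appendix C proves that this extension is complete. Section 4 exhibits every order. It also shows that the pairwise relaxation proposed in the Discussion of Mazaheri et al. does not identify MTEs.

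### 1.5 Related Works

**MTEs.** Virk et al. (2026) show that the SPO moments come from powers of one observable operator. We use their operator viewpoint. They assume that two proxies and the outcome are jointly independent given $(U,T)$. Deaner (2022) and Saha et al. (2026) recover latent-specific effects from three conditionally independent measurements. These results give sufficient conditions. We know of no earlier classification of all assumption lists.

**Proximal Causal Inference.** Kuroki and Pearl (2014) deconfound by eigendecomposition, and Miao et al. (2018) by inverting a proxy matrix. Guo et al. (2025) compare these two approaches. Our recovery formulas compose both operations.

**Mixtures and Factor Models.** Identification from three independent views goes back to Kruskal (1977) and Allman et al. (2009). Pairwise moments are classically subject to a rotational ambiguity (Anderson and Rubin, 1956), and odd cycles govern identification of single-factor models (Stanghellini, 1997; Vicard, 2000). Both ideas appear in our proof. We also borrow the language of gain graphs (Zaslavsky, 1989) and the description of marginal independence by factorizing moments (Drton and Richardson, 2008; Boege et al., 2022).

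## 2 PRELIMINARIES

**Vectors and Monomials.** Define vectors in $\mathbb R^k$ by
$$\mu_t(u)=\Pr(u,t),\qquad y_t(u)=\mathbb E(Y\mid u,t),\qquad o=\mu_1/\mu_0 .$$
Products and quotients are entrywise. Write $[x]$ for the diagonal matrix of $x$ and $\langle x\rangle=\sum_u x(u)$. Then
$$m_\ell=\big\langle(\mu_0+\mu_1)(y_1-y_0)^\ell\big\rangle. \tag{1}$$
A *monomial* is a formal product of $\mu_0^{\pm1},o^{\pm1},y_0,y_1$, with $\mu_1=\mu_0o$. In a model, it evaluates to a vector.

**Continuity.** Finitely supported laws *converge* if all their moments do. This implies convergence in every Wasserstein distance. Continuous functionals therefore include $\int\phi\,d\nu$ for every continuous $\phi$ of polynomial growth.

**Faces.** A set is *stable* if it lies inside the set $\mathbf A$ of a statement of kind (II). A set $S$ is *split in arm $t$* if $\Sigma$ contains a statement $\mathbf A\perp\mathbf B\mid U,T=s$ such that:

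- $S\subseteq \mathbf A\cup\mathbf B$ and $S$ meets both $\mathbf A$ and $\mathbf B$;
- either $s=t$ or $S$ is stable.

A *$t$-face* is a subset of $\{Y,V_1,\dots,V_d\}$ all of whose subsets of size at least two are split in arm $t$. Subsets of faces are faces. By induction on size, the members of a $t$-face are jointly independent given $U$ and $T=t$.

**The Proxy Graph.** Take a node $(i,t)$ for each proxy and arm. *Merge* $(i,0)$ with $(i,1)$ when $\{V_i\}$ is stable. Join $(i,t)$ and $(j,t)$ by a *$t$-edge* when $\{V_i,V_j\}$ is a $t$-face, allowing parallel edges.

Node $(i,t)$ carries the *tag* $\mu_t$. It also carries the tag $\mu_ty_t$ when $\{V_i,Y\}$ is a $t$-face. A connected component is *rigid* if it contains the arm-$t$ nodes of a $t$-face of three proxies, for some $t$.

**Observable Moments.** By full rank, each node $p=(i,t)$ has a vector $\mathbf V_p$ of $k$ bounded features of $V_i$, the first equal to $1$, for which $A_p=\mathbf E[\mathbf V_p\mid U,t]$ is invertible. For each tag $c$ at $p$, the vector $A_pc$ is observable: it equals $\mathbb E(\mathbf V_p1_{T=t})$ or $\mathbb E(\mathbf V_pY1_{T=t})$. For each $t$-edge $pq$, we observe
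$$M_{pq}=\mathbb E(\mathbf V_p\mathbf V_q^\top1_{T=t})=A_p[\mu_t]A_q^\top. \tag{2}$$

If there is an edge, (2) shows that any equivalent model satisfying $\Sigma$ has at least $k$ classes, and by symmetry exactly $k$. The same features then give invertible matrices in that model at every node with an edge. Formulas in these moments therefore hold in both models.

## 3 SPOs ALONG WALKS

**Theorem 1.** *Every assumption list $\Sigma$ has an order $L\in\{0,1,2,3,4,5,\infty\}$, computable in polynomial time, with the following properties.*

*(i) $\Sigma$ identifies $m_\ell$ for every $\ell\le L$.*

*(ii) Suppose $L<\infty$, and let $\nu,\nu'$ be any finitely supported laws with the same first $L$ moments. There are pairs of equivalent models satisfying $\Sigma$ whose MTEs converge to $\nu$ and $\nu'$. The two models in each pair have the same number of classes.*

*Consequently, a continuous functional of the MTE is identified if and only if it depends only on the first $L$ moments. All seven orders occur.*

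**Theorem 2.** *The orders of symmetric lists are exactly $0,1,2,\infty$. For a symmetric list, join two proxies when they form a face. The MTE is identified if and only if some component of this graph contains a stable proxy and either*

*(i) two proxies that form a face together with $Y$, or*

*(ii) three proxies that form a face, and a proxy that forms a face with $Y$.*

### 3.1 Main Insight

An SPO cancels one unknown matrix $A_p$ by inverting a moment matrix. The cancellation can be repeated along any walk in the proxy graph. A walk has two ends, and each end can supply one factor of the outcome.

A third factor of $y_t$ requires a jointly independent triple. Such a triple gives an operator that multiplies by $y_t$, and this operator can be applied any number of times. The sixth moment is the first to contain $y_0^3y_1^3$. It therefore needs both operators in one component, and together they give every moment.

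### 3.2 Finding the Order

A walk through edges of arms $t_1,t_2,t_3,\dots$ has *gain*
$$g=\mu_{t_1}\,\mu_{t_2}^{-1}\,\mu_{t_3}\cdots .$$
Gains have the form $o^h$ for even length and $\mu_0o^h$ for odd length, with $h\in\mathbb Z$.

Choose a root in each component $C$. If $C$ is rigid, choose a node of a three-proxy face. Otherwise choose a merged node if there is one. Let $g$ range over gains of walks from the root, including the empty walk, and let $c$ range over tags at the walk's endpoint. Set
$$F_C=\{1\}\cup\{c/g:\text{odd walks}\},\qquad W_C=\{gc:\text{even walks}\}.$$

The *multipliers* of $C$ are:

- $y_t$, if the two proxies of some $t$-edge of $C$ form a $t$-face with $Y$, or if $C$ is rigid and has a tag $\mu_ty_t$;
- $o$, if $\Sigma$ contains (III), or some even closed walk in $C$ has gain other than $1$, or $C$ is rigid and has a merged node.

Let $\Pi_C$ be the set of monomials in the multipliers, including $1$. When $o$ is a multiplier, negative powers of it are allowed. Put
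$$I_C=\{xfw:\ x\in\Pi_C,\ f\in F_C,\ w\in W_C\}.$$
Let $I_0=\{\mu_0,\mu_1,\mu_0y_0,\mu_1y_1\}$, multiplied by all integer powers of $o$ if $\Sigma$ contains (III). Let $I=I_0\cup\bigcup_CI_C$. The order is
$$L=\sup\{\ell:\ \mu_ty_0^ay_1^b\in I\text{ for both }t\text{ and all }a+b\le\ell\}. \tag{3}$$

We will use three observations.

**(O1)** Deleting a factor $y_t$ from a member of $I$ leaves a member of $I$. This holds because a node with tag $\mu_ty_t$ also has tag $\mu_t$.

**(O2)** A walk from the root has $g\in W_C$ if it is odd, and $1/g\in F_C$ if it is even. To see this, drop its last edge and use the tag $\mu_t$ of that edge's arm. It follows that every tag in $C$ is a product $fw$ with $f\in F_C$ and $w\in W_C$.

**(O3)** Two walks of equal parity from the root to one node combine into an even closed walk, whose gain is the ratio of their gains. If $o$ is not a multiplier, the gains agree, so $F_C$ and $W_C$ are finite.

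### 3.3 Moment Recovery

We prove Theorem 1(i). By (1) and (3), it suffices to compute $\langle x\rangle$ for every $x\in I$.

For $I_0$, the sums are $\Pr(T=t)$ and $\mathbb E(Y1_{T=t})$. Under (III), $o$ is the known constant $\Pr(T=1)/\Pr(T=0)$. An isolated node has $I_C\subseteq I_0$. So fix a component with an edge, and let $A$ be the matrix $A_p$ at its root.

**Walks.** Along a walk $p_0,p_1,\dots,p$, equation (2) gives
$$M_{p_0p_1}M_{p_2p_1}^{-1}M_{p_2p_3}\cdots=
\begin{cases}A_{p_0}[g]A_p^{-1}&\text{for even length},\\ A_{p_0}[g]A_p^{\top}&\text{for odd length}.\end{cases} \tag{4}$$
Start at the root. Applying an even product to $A_pc$ gives $A(gc)$. Applying the inverse transpose of an odd product to $A_pc$ gives $A^{-\top}(c/g)$. Also $A^{-\top}\mathbf 1=e_1$. We can thus compute $Aw$ for all $w\in W_C$ and $A^{-\top}f$ for all $f\in F_C$.

**Multipliers.** Call $x$ *available* if $A_p[x]A_p^{-1}$ can be computed at some node of $C$. It can then be computed at every node, since across an edge
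$$M_{qp}\,(A_p[x]A_p^{-1})^\top M_{qp}^{-1}=A_q[x]A_q^{-1}.$$
Products of available vectors are available, as are inverses of positive ones. We check that every multiplier is available.

1. If the $t$-edge $pq$ forms a face with $Y$, then $\mathbb E(\mathbf V_p\mathbf V_q^\top Y1_{T=t})M_{pq}^{-1}=A_p[y_t]A_p^{-1}$.

2. Under (III), $o$ is a known constant. An even closed walk with gain $o^h$, $h\neq0$, gives $A_p[o^h]A_p^{-1}$ by (4). Since $o>0$, its principal $1/h$ power is $A_p[o]A_p^{-1}$.

3. Suppose $C$ is rigid, and the root $p_0$ forms a $t$-face with $p,q$. Every $f\in F_C$ is available, because
$$\mathbb E\big(\mathbf V_p\mathbf V_q^\top\,(\mathbf V_{p_0}^\top A^{-\top}f)\,1_{T=t}\big)M_{pq}^{-1}=A_p[f]A_p^{-1}.$$
If $C$ has a merged node, a shortest walk from the root to one stays in arm $t$. Prefixing the triangle $p_0,p,q,p_0$ if necessary makes it odd, with gain $\mu_t$. Hence $\mu_{1-t}/\mu_t\in F_C$, and $o$ is available. An odd walk to a tag $\mu_sy_s$ gives $y_so^h\in F_C$, where $h=0$ if there is no merged node. So $y_s$ is available too.

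For $x\in\Pi_C$, we can now compute $Q_x=A[x]A^{-1}$ and
$$\langle xfw\rangle=(A^{-\top}f)^\top Q_x\,(Aw). \tag{5}$$
This proves Theorem 1(i). ∎

Part (ii) is proved in Appendix C. The statement about functionals follows from (i) and (ii) by taking limits, since a finitely supported law is determined by its moments.

### 3.4 MTE Recovery

Suppose a component has both $y_0$ and $y_1$ as multipliers. It then has the tags $\mu_0$ and $\mu_1$, so (O2) puts every $\mu_ty_0^ay_1^b$ in $I$. Thus $L=\infty$.

Conversely, suppose $L\ge6$. Then $\mu_0y_0^3y_1^3\in I_C$ for some $C$. Members of $F_C$ and $W_C$ have degree at most one in $(y_0,y_1)$, so both $y_0$ and $y_1$ must be multipliers of $C$.

Therefore **the MTE is identified exactly when some component has both $y_0$ and $y_1$ as multipliers, and otherwise $L\le5$.**

Now let $\Sigma$ be symmetric with $L\ge3$. Some $I_C$ contains $\mu_0y_0^2y_1$, so some $y_t$ is a multiplier of $C$. The component meets both arms and therefore has a merged node. Exchanging the arms preserves the graph and fixes that node, so it preserves $C$. Both $y_0$ and $y_1$ are then multipliers, and $L=\infty$.

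For a symmetric list, the components with a merged node correspond to the components in Theorem 2 with a stable proxy. Conditions (i) and (ii) there are the two ways for $y_t$ to be a multiplier. With the examples below, this proves Theorem 2. ∎

## 4 THE HIERARCHY OF IDENTIFIABILITY

We now realize every order. A *pair* consists of proxies $X,Z$ with
$$X\perp T\mid U,\qquad Z\perp T\mid U,\qquad X\perp Z\mid U,T.$$
Its *type* $(s_0,s_1)$ records what else is assumed given $U$ and $T=t$.

| $s_t$ | Assumption in arm $t$ |
|---|---|
| $0$ | none |
| $1$ | $Y\perp Z$ |
| $2$ | $Y\perp Z$ and $Y\perp X$ |
| $\infty$ | $Y\perp(X,Z)$ |

The graph of a pair has two merged nodes and two parallel edges, so $o$ is a multiplier.

**Orders 0, 1 and ∞.** The empty list has order 0. The level 4 graph of Mazaheri et al. gives $Z\perp(X,Y)\mid U,T$ and $X\perp T\mid U$. Here $F_C=\{1,y_0,y_1\}$, $W_C=\{\mu_0,\mu_1\}$, and there is no multiplier, so the order is 1. Their level 3 graph makes $\{X,Z,Y\}$ a face in both arms and has order $\infty$.

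**Order 2.** A pair of type $(2,2)$ gives exactly the monomials $\mu_0o^hy_0^ay_1^b$ with $a+b\le2$. Its order is 2. In a randomized trial the second moment has the simple form
$$m_2=\mathbf b_Z^\top\,\mathbb E(\mathbf X\mathbf Z^\top)^{-1}\mathbf b_X,\qquad \mathbf b_X=\mathbb E(\mathbf XY\mid T=1)-\mathbb E(\mathbf XY\mid T=0),$$
with $\mathbf b_Z$ defined likewise.

Three classes suffice to hide the third moment. Let $U$ be uniform on $\{1,2,3\}$ and let $T$ be an independent fair coin. For $x,z\in\{1,2,3\}$ and $y=\pm1$, set
$$\Pr(x,z,y\mid u,t)=\tfrac1{18}\Big[(1+\theta_{ux})(1+\theta_{uz})+t\,y\,r(u)\,(1+\theta_{ux}+\theta_{uz})\Big].$$

- ***Model A:*** $\theta_{ux}=\tfrac15$ if $x=u$ and $-\tfrac1{10}$ otherwise, with $r=(\tfrac25,-\tfrac15,-\tfrac15)$.
- ***Model B:*** negate both $\theta$ and $r$.

The bracket is at least $\tfrac{16}{25}-\tfrac{14}{25}>0$. Summing out any one of $x,z,y$ leaves a product, so both models have type $(2,2)$. The proxy matrices have eigenvalues $1,\pm\tfrac1{10},\pm\tfrac1{10}$ and thus full rank.

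Averaging over $u$ removes the terms linear in $(\theta,r)$, and negation preserves the rest. The models are therefore equivalent. Yet treatment harms two thirds of the population on average in Model A, and helps two thirds in Model B.

Both models satisfy the pairwise conditions in the Discussion of Mazaheri et al., so those conditions do not identify MTEs. Their Theorem 2 must be read with the joint independence that their graph supplies, which is how Virk et al. (2026) state the assumption.

Order 2 also arises from an ordinary causal diagram. Let treatment depend only on $U$. Let five further hidden causes link neighbors on the cycle $Y,V_1,V_2,V_3,V_4$, so that sets with no link between them are independent given $(U,T)$. The proxy graph is the doubled path $V_3,V_1,V_4,V_2$, with outcome tags at its two ends. No face has three members, so $L=2$.

**Orders 3, 4 and 5.** Take two pairs of types $(\infty,s)$ and $(s',\infty)$, with $s,s'\in\{1,2\}$, and assume nothing between the pairs. The first gives the monomials $\mu_0o^hy_0^ay_1^b$ with $b\le s$. The second gives those with $a\le s'$. The first missing exponent is $(a,b)=(s'+1,s+1)$. Hence
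$$L=s+s'+1\in\{3,4,5\}.$$

## 5 DISCUSSION

**Ties Between Classes.** Our definition requires identification at every full-rank model, including models in which classes share a treatment probability or a mean outcome. Such ties are natural. Randomization creates the first kind, and bacterial strains that differ only in drug resistance create the second.

Excluding ties can restore identification of the MTE (Proposition 3). For symmetric lists of order 2, confounding can thus reveal a mixture that randomization hides. Excluding ties does not restore uniform estimation, however: $m_{L+1}$ still has no uniformly consistent estimator (Proposition 4).

**Few Responses.** Two laws with at most $j$ atoms each and the same first $2j-1$ moments coincide, by the Vandermonde determinant. If there are known to be at most two distinct responses, order 3 recovers the MTE. For at most three, order 5 does. The number of latent classes may be much larger.

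**Heterogeneity Detection.** Continuity cannot be dropped from Theorem 1. The level 4 list has order 1, but it computes $A^{-\top}(y_1-y_0)$. This vector is a multiple of $e_1$ exactly when all classes have the same response. That list therefore detects heterogeneity without identifying its variance.

**Limitations.** Theorem 1(ii) is a worst-case statement. Its models use weak proxies, many classes and possibly extreme treatment probabilities. A particular observed distribution may allow tighter bounds than its first $L$ moments give. We also leave open the classification for statements that condition on a proxy or on the outcome.

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Third Berkeley Symposium*, vol. 5.

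Boege, T., Petrović, S., and Sturmfels, B. (2022). Marginal independence models. *ISSAC*.

Deaner, B. (2022). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. *Journal of the Royal Statistical Society B*, 70.

Guo, H., Ogburn, E. L., and Shpitser, I. (2025). Comparing two proxy methods for causal identification. arXiv:2512.00175.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 18.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*, 101.

Mazaheri, B., Squires, C., and Uhler, C. (2025). Synthetic potential outcomes and causal mixture identifiability. *AISTATS*. arXiv:2405.19225.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105.

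Saha, A., Bates, S., and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Stanghellini, E. (1997). Identification of a single-factor model using graphical Gaussian rules. *Biometrika*, 84.

Vicard, P. (2000). On the identification of a single-factor model with correlated residuals. *Biometrika*, 87.

Virk, H., Mazaheri, B., and Wu, Y. (2026). The spectral structure of latent treatment effects. arXiv:2607.10926.

Zaslavsky, T. (1989). Biased graphs I: Bias, balance, and gains. *Journal of Combinatorial Theory B*, 47.

## A Algorithm Pseudocode

**Algorithm 1** (computes the order of $\Sigma$).

1. List the faces of size at most three and build the proxy graph.
2. Search from each root over pairs (node, parity), recording one gain for each pair reached. An even closed walk with gain other than $1$ exists exactly when some edge disagrees with the recorded gains.
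3. Find the multipliers. If a component has both $y_0$ and $y_1$, return $\infty$.
4. Test each $\mu_ty_0^ay_1^b$ with $a+b\le6$ for membership in $I$, and return (3).

## B Analysis

### B.1 Time Complexity

There are $O(d^3)$ candidate faces, each checked by scanning $\Sigma$. By (O3), the $O(d)$ recorded gains determine $F_C$ and $W_C$ up to multipliers. Each membership test then inspects $O(d^2)$ products. The running time is polynomial.

### B.2 Ties and Sample Complexity

**Proposition 3.** *The observed law of a model satisfying $\Sigma$ determines its MTE in either of these cases:*

*(i) $L\ge3$, and each of $y_0,y_1$ has distinct entries;*

*(ii) $\Sigma$ is symmetric and omits (III), $L=2$, and $o$ has distinct entries.*

*Proof.* It suffices to find a component with both tags $\mu_0y_0,\mu_1y_1$ and a multiplier $x$ with distinct entries. The eigenvectors of $Q_x$, scaled to have first entry $1$, are then the columns of $A$. This determines the vectors in $F_C$ and $W_C$, hence all tags by (O2), and hence $\mu_t$ and $y_t$.

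In case (i), take $C$ with $\mu_0y_0^2y_1\in I_C$.

In case (ii), take $C$ with $\mu_0y_1^2\in I_C$. A component confined to one arm cannot produce this monomial. So $C$ has a merged node and, by symmetry, both outcome tags. Since $L$ is finite, neither $y_t$ is a multiplier and $C$ is not rigid. Its root is therefore merged.

Suppose $o$ is not a multiplier. An odd one-arm walk between merged nodes, followed by its reversal in the other arm, would have gain $o^{\pm1}$. So all such walks are even. Even walks from the root then have gain $1$, and odd ones end at an unmerged node $(i,t)$ with gain $\mu_t$. Thus $F_C\subseteq\{1,y_0,y_1\}$ and $W_C\subseteq I_0$. This excludes $\mu_0y_1^2$, a contradiction. ∎

Call a model *tie-free* if $y_0$, $y_1$ and, unless (III) is assumed, $o$ each have distinct entries.

**Proposition 4.** *Consider $n$ independent samples from a model satisfying $\Sigma$.*

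*(i) Fix a model and features as in Section 2, and let $\ell\le L$. The plug-in estimate of $m_\ell$ has error $O_P(n^{-1/2})$, uniformly over $k$-class models with nearby observable moments and bounded $\mathbb E(Y^2)$.*

*(ii) If $L<\infty$, there are two fixed models and $\eta>0$ with the following property. For every $n$, every estimator of $m_{L+1}$ errs by at least $\eta$, with probability at least $1/3$, on some tie-free model arbitrarily close to one of the two.*

*Proof.* (i) Section 3.3 uses products, inverses, and principal powers of matrices with positive spectrum. These maps are analytic, and so locally Lipschitz, even at repeated eigenvalues. Apply Chebyshev's inequality to the empirical moments.

(ii) Condition a $\mathrm{Binomial}(L+1,\tfrac12)$ variable on being even or on being odd. The resulting laws agree in their first $L$ moments and differ in the next. Theorem 1(ii) gives equivalent models of the form (11) below whose values of $m_{L+1}$ differ, say by $4\eta$.

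Formula (11) still defines a model satisfying $\Sigma$ after small changes to $\mu_t$ and $y_t$, with $o$ kept constant under (III). Perturb both models to be tie-free. If the perturbation is small enough, their moments differ by more than $2\eta$ and their $n$-sample laws are within $1/3$ in total variation. The two error probabilities then sum to at least $2/3$. ∎

## C Completeness Proof

We prove Theorem 1(ii) in three steps. We build two populations that agree on $I$, connect them by a linear map at each node, and use these maps to define the proxies.

By (3), some $\mu_ty_0^ay_1^b$ with $a+b=L+1$ is missing from $I$. Exchanging the arms if necessary, which reflects all responses, assume
$$\mu_1y_0^ay_1^b\notin I. \tag{6}$$

It suffices to treat $\nu,\nu'$ with rational weights and integer atoms. Indeed, round the atoms and weights to rationals, and mix in a small rational amount of the uniform law on $\{0,\dots,L\}$. Then restore equality of moments by solving a Vandermonde system for the weights on that set. The weights stay positive if the rounding is fine enough. Rescaling $Y$ makes the atoms integers, and a diagonal argument recovers the general case.

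### C.1 Two Populations That Agree on $I$

Let $N$ be a large integer. Implied constants do not depend on $N$.

**Outcomes.** Identify finitely supported signed measures on $\mathbb Z$ and $\mathbb Z^2$ with their Laurent generating polynomials. Equality of moments makes $\nu-\nu'$ vanish to order $L+1$ at $z=1$, so
$$(\nu-\nu')(z)=(1-1/z)^a(1-z)^b\,\psi(z)$$
for a rational Laurent polynomial $\psi$. Define measures on pairs $(y_0,y_1)$ by
$$J=\frac1N\sum_{j=0}^{N-1}(z_0z_1)^j,\qquad \tau=(1-z_0)^a(1-z_1)^b\,\psi(z_1)\,J .$$
For any function $\phi$, the measure $\tau$ annihilates $y_0^{i}\phi(y_1)$ when $i<a$, and $\phi(y_0)y_1^{j}$ when $j<b$. In particular, its total mass is zero.

The sum $(z_0-1/z_1)J$ telescopes and has $\ell_1$ norm $2/N$. Hence
$$\|\tau-(\nu-\nu')(z_1)J\|_1=O(1/N).$$

**Treatment Odds.** We next define signed measures $\rho,\rho_0$ on values of $o$. Under (III), take $\rho=\rho_0=\frac12\delta_1$.

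Otherwise, consider the integers $h$ with $\mu_0o^hy_0^ay_1^b\in I$. By (6), $h=1$ is not among them, so components with multiplier $o$ contribute none. By (O3) there are finitely many, say all with $|h|\le H$, where $H\ge1$. Put
$$P(x)=\prod_{h=2}^{H}(1-xN^{-h})\prod_{h=-H}^{0}(1-N^h/x)=\sum_jc_jx^j,$$
$$\rho=\frac1N\sum_jc_j\,\delta_{N^{j+1}},\qquad\rho_0=\frac1N\,\delta_N .$$
Then
$$\int o^h\,d\rho=N^{h-1}P(N^h)=0\qquad\text{for }|h|\le H,\ h\ne1. \tag{7}$$

Write $\|\cdot\|=\int(1+o)\,d|\cdot|$. The coefficients of $P$ are bounded, and $P(Nx)-1$ has $\ell_1$ norm $O(1/N)$. Therefore $\|\rho-\rho_0\|=O(1/N)$.

In both cases, $\sigma=\rho\otimes\tau$ annihilates $o^hy_0^iy_1^j$ whenever $\mu_0o^hy_0^iy_1^j\in I$. If $i<a$ or $j<b$, the factor $\tau$ does this. Otherwise (O1) gives $\mu_0o^hy_0^ay_1^b\in I$. Under (III) this contradicts (6), and without (III) equation (7) applies.

**Positive Measures.** Put
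$$\lambda_0=\rho_0\otimes\nu(z_1)J,\qquad\lambda_0'=\rho_0\otimes\nu'(z_1)J,\qquad e=\sigma-\lambda_0+\lambda_0',$$
so that $\|e\|=O(1/N)$.

Choose a finite rational product grid of values $(o,y_0,y_1)$ that contains all these supports. Each $y_t$ takes at least two values, all of size $O(N)$. Under (III), the only value of $o$ is $1$. Otherwise, include enough positive values of $o$ to make linearly independent the finitely many powers of $o$ that occur in $F_C$ and $W_C$ for components without multiplier $o$.

Let $\kappa$ be uniform on the grid with $\|\kappa\|=2^{-N}$. Using the positive and negative parts of $e$, set
$$\lambda=\lambda_0+e^++\kappa,\qquad\lambda'=\lambda_0'+e^-+\kappa .$$
These rational measures are positive on the whole grid, and $\lambda-\lambda'=\sigma$. They have the same $o$-marginal. Divide both by their common norm, which tends to $1$.

**Classes.** Let $D$ be a common denominator of all the masses. At each grid point, place $D\lambda(o,y_0,y_1)$ classes with those outcome means and with $\mu_0=1/D$, $\mu_1=o/D$. Do the same for $\lambda'$. The two populations have the same number $k$ of classes. Using primes for values in the second, we have
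$$\langle x\rangle=\langle x'\rangle\qquad\text{for all }x\in I. \tag{8}$$

The first MTE is the image of $(1+o)\lambda$ under $y_1-y_0$. The term $\lambda_0$ contributes $\nu$ times a factor tending to $1$. The term $e^+$ has norm $O(1/N)$ and bounded responses, and $\kappa$ has norm $2^{-N}$ and responses $O(N)$. So every moment converges to that of $\nu$. Likewise, the second MTE converges to $\nu'$.

### C.2 Linear Maps Between the Populations

We need a standard extension fact.

**Lemma 5.** *Let $F,F'\in\mathbb R^{s\times i}$ and $W,W'\in\mathbb R^{s\times j}$ have full column rank, with $W^\top F=W'^\top F'$. Then some invertible $G$ satisfies $GF=F'$ and $G^\top W'=W$.*

*Proof.* Let $K=\ker(W^\top F)$. The isomorphism $Fz\mapsto F'z$ carries $\operatorname{im}F\cap\ker W^\top=FK$ onto $\operatorname{im}F'\cap\ker W'^\top=F'K$. The kernels of $W^\top$ and $W'^\top$ have equal dimension. So the map extends to an isomorphism
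$$\operatorname{im}F+\ker W^\top\to\operatorname{im}F'+\ker W'^\top$$
that sends kernel to kernel and satisfies $W'^\top G=W^\top$.

These two sums are the preimages of $\operatorname{im}(W^\top F)$ under the surjections $W^\top$ and $W'^\top$. Choose a basis for a complement of that image. Lift it through both surjections, and let $G$ send each lift to the corresponding lift. ∎

**Lemma 6.** *There are invertible matrices $G_p$, one per node, with $G_p\mathbf 1=\mathbf 1$ and the following property. Take any $t$-face, with proxy nodes $p_1,\dots,p_s$. Let $c=\mu_ty_t$ if it contains $Y$, and $c=\mu_t$ otherwise. Then*
$$\Big\langle c\prod_jv_j\Big\rangle=\Big\langle c'\prod_jG_{p_j}v_j\Big\rangle\qquad\text{for all }v_1,\dots,v_s\in\mathbb R^k. \tag{9}$$

*Proof.* For $s=0$, this is (8). Otherwise the nodes of a face lie in one component, so fix a component $C$.

**Strata.** Divide each population into *strata* by the values of the multipliers of $C$. On the grid, the indicator of a stratum is a polynomial in the multipliers. By (8), for $f\in F_C$ and $w\in W_C$, the sums of $fw$ over corresponding strata agree.

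Corresponding strata also have the same size. If $o$ is a multiplier, then $\mu_0\Pi_C\subseteq I$, and we apply (8) with $\mu_0=1/D$. If it is not, (7) with $h=0$ shows that $\sigma$ gives each stratum mass zero.

**Rigid Components.** It suffices to find one permutation matrix $G$ with $Gc=c'$ for all tags of $C$, and to set every $G_p=G$.

If $o$ is a multiplier or $C$ lies in arm 0, the tags are functions of the multipliers. Any bijection between corresponding strata then works.

Otherwise $C$ lies in arm 1. If its only tag is $\mu_1$, use equality of the $o$-marginals. If it also has the tag $\mu_1y_1$, then $\mu_1y_1^b\in I$, so (6) forces $a\ge1$. The $(o,y_1)$-marginal of $\sigma$ is then zero, which gives the required bijection.

**Other Components: The Root.** We construct an invertible $G$, block diagonal with respect to the strata, such that
$$Gf=f'\quad(f\in F_C),\qquad G^\top w'=w\quad(w\in W_C). \tag{10}$$

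First suppose $C$ is bipartite. On a stratum, each member of $F_C$ or $W_C$ is a constant times a monomial in those of $o,y_0,y_1$ that are not multipliers. The constant is the same in both populations. Discard members whose constant is zero, and list the distinct remaining monomials, separately for $F_C$ and $W_C$.

Both lists are finite and have degree at most one in each $y_t$. They are linearly independent on the stratum by the choice of grid. Their pairings agree between the populations, so Lemma 5 gives the block of $G$.

Now suppose $C$ is not bipartite, and let $\omega$ be the gain of an odd closed walk at the root. Prefixing this walk changes a gain $g$ to $\omega/g$ and reverses parity. Together with (O2), this gives $W_C=\omega F_C$.

On each stratum, the families $(f)$ and $(f')$ therefore have the same Gram matrices in the inner products weighted by $\omega>0$ and $\omega'>0$. Choose an isometry taking one family to the other. The resulting $G$ satisfies $Gf=f'$ and $G^\top[\omega']G=[\omega]$, and hence (10).

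**Other Components: All Nodes.** For a walk from the root to $p$ with gain $g$, define
$$G_p=\begin{cases}[g']\,G\,[g]^{-1}&\text{for even length},\\ [g']^{-1}G^{-\top}[g]&\text{for odd length}.\end{cases}$$
This does not depend on the walk. Gains of equal parity differ only when $o$ is a multiplier, and then $G$ and $G^{-\top}$ intertwine $[o]$ with $[o']$. Both parities occur only when $C$ is not bipartite. In that case an even gain $g$ and the odd gain $\omega/g$ give the same matrix, since $[\omega']^{-1}G^{-\top}[\omega]=G$.

Let $c$ be a tag at $p$. For an even walk, $1/g\in F_C$ and $gc\in W_C$. For an odd walk, $g\in W_C$ and $c/g\in F_C$. In either case, (10) gives
$$G_p\mathbf 1=\mathbf 1,\qquad G_p^\top c'=c .$$
This proves (9) for $s=1$.

Extending a walk across a $t$-edge $pq$ and comparing the two formulas gives
$$G_p^\top[\mu_t']\,G_q=[\mu_t].$$
If the edge forms a face with $Y$, then $y_t$ is a multiplier, so $[y_t']G_q=G_q[y_t]$. Hence also $G_p^\top[\mu_t'y_t']G_q=[\mu_ty_t]$. This proves (9) for $s=2$. Larger $s$ does not occur, because $C$ is not rigid. ∎

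### C.3 Proof of Theorem 1(ii)

Fix a small $\varepsilon>0$. Let each proxy take values in $[k]$, and let $Y=\pm1/\varepsilon$. For each variable, arm and value, define a vector indexed by the classes. For a proxy with node $p=(i,t)$ and value $v$, put
$$\theta_{V_i,t}(v)=\varepsilon(ke_v-\mathbf 1),\qquad\theta'_{V_i,t}(v)=G_p\,\theta_{V_i,t}(v).$$
For the outcome, put
$$\theta_{Y,t}(\pm1/\varepsilon)=\pm\varepsilon y_t,\qquad\theta'_{Y,t}(\pm1/\varepsilon)=\pm\varepsilon y_t'.$$
Each of these sums to zero over the values of its variable.

For a joint value $\xi$ of $(Y,V_1,\dots,V_d)$, define the first model by
$$\Pr(\xi\mid u,t)=\frac1{2k^d}\sum_{t\text{-faces }S}\ \prod_{j\in S}\theta_{j,t}(\xi_j)_u . \tag{11}$$
Define the second in the same way from $\theta'$.

**These Are Models.** The empty face contributes $1$ to the sum, and all other terms are $O(\varepsilon)$. So (11) is positive for small $\varepsilon$. Summing out a variable removes exactly the faces that contain it. Thus (11) sums to one, and its marginal on any set has the same form, with the sum restricted to faces inside that set.

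The conditional mean of $Y$ is $y_t(u)$. The vectors $\mathbf 1+\theta_{V_i,t}(v)=(1-\varepsilon)\mathbf 1+\varepsilon ke_v$ form a basis. Their primed versions are their images under $G_p$. Hence the proxies have full rank in both models.

Set $Y^{(T)}=Y$. Given $(U,T)$, draw $Y^{(1-T)}$ independently from the outcome law of the other arm. Then $Y^{(t)}\perp T\mid U$.

**They Satisfy $\Sigma$.** Consider a statement $\mathbf A\perp\mathbf B\mid U,T=t$. A set $S\subseteq\mathbf A\cup\mathbf B$ is a $t$-face exactly when $S\cap\mathbf A$ and $S\cap\mathbf B$ are, because every subset meeting both sides is split. The marginal on $\mathbf A\cup\mathbf B$ therefore factorizes.

Inside a stable set, the two arms have the same faces, and all nodes are merged. The marginal on that set does not depend on $t$, which gives the statements of kind (II). Under (III), we chose $o\equiv1$.

**They Are Equivalent.** Multiply (11) by $\mu_t(u)$ and sum over $u$. By (9), each face contributes the same amount in both models.

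The MTEs of these models converge to $\nu$ and $\nu'$ by Section C.1. ∎
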